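\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\G{\Gamma}
\def\l{\lambda}
\def\L{\Lambda}
\def\vep{\varepsilon}
\def\E{{\bf E}\,}
\def\CE{{\cal E}}
\def\CX{{\cal X}}
\def\Sp{{\rm Sp}\,}

\begin{document}

\title{Extreme Poles of Ihara Zeta Function and the Weak Riemann Hypothesis
for Long-Range Percolation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the poles $u$ of the Ihara zeta function that are closest to the origin.
For every finite connected simple graph of rank $r\ge2$, the inverse poles $1/u$ lie
within distance $C\sqrt r/(\log r)^{3/2}$ of the real or the imaginary axis, and this
order is attained.

We then consider the long-range percolation graphs with $N$ vertices, radius $R$ and a
fixed profile $\phi$, under the condition $(\log N)^{1+\gamma}\le R=o(N)$, $\gamma>0$.
If $R=N^{o(1)}$, the inverse poles divided by $\sqrt{\log N/\log R}$ asymptotically fill
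an explicit cross. The weak graph theory Riemann Hypothesis, applied to the whole
(disconnected) graph, has a sharp threshold at
$R=\phi(0)\left(\log N/(e\phi_1\log\log N)\right)^2$, where $\phi_1=\int\phi$.
With high probability it is false below the threshold and true above it.
\end{abstract}

\section{Introduction: poles of Ihara zeta function and random graphs}

The Ihara zeta function of a finite graph $G=(V,E)$ is the product
$Z_G(u)=\prod_{[C]}(1-u^{|C|})^{-1}$ over the primitive closed paths without backtracks
and tails, taken up to cyclic shifts. All our graphs are simple. With $A_G$ the adjacency
matrix and $B_G$ the diagonal matrix of degrees, the formula of Ihara and Bass
\cite{Ba,I} reads
$$
Z_G(u)^{-1}=(1-u^2)^{|E|-|V|}\det\Delta_G(u),\qquad
\Delta_G(u)=(1-u^2)I+u^2B_G-uA_G .
\eqno(1.1)
$$
The rank of a connected graph is the number $|E|-|V|+1$.

It is convenient to work with the set $\L(G)$ of inverse poles $\l=1/u$, which are the
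non-zero eigenvalues of the non-backtracking matrix. A number $\l$ with $|\l|>1$ belongs
to $\L(G)$ if and only if the equation
$$
A_Gf=\l f+\l^{-1}(B_G-I)f
\eqno(1.2)
$$
has a solution $f\ne0$. Let $1/\rho(G)$ be the radius of convergence of $Z_G$. The Taylor
coefficients of $Z_G$ are non-negative, so $\rho(G)\in\L(G)$ whenever $\L(G)$ is not
empty. The weak graph theory Riemann Hypothesis \cite{HST} is the property that
$$
Z_G(u)\ \hbox{ has no poles with }\ {1\over\rho(G)}<|u|<{1\over\sqrt{d_{\max}-1}},
\eqno(1.3)
$$
where $d_{\max}$ is the largest vertex degree.

The classical restriction on the poles of an irregular graph is due to Kotani and Sunada
\cite{KoS}: a non-real $\l\in\L(G)$ satisfies $|\l|^2\le d_{\max}-1$. Bounds for the real
and imaginary parts separately are given in the recent paper \cite{Bal}. These results
do not restrict the argument of a non-real pole.

Much more is known for the Erd\H os-R\'enyi graphs. If the average degree $d>1$ is fixed,
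then one inverse pole tends to $d$ and all others have modulus at most $\sqrt d+o(1)$
\cite{BLM}. Growing degrees are treated in \cite{K2}. The result of \cite{BLM} is extended
in \cite{SM} to inhomogeneous graphs on $N$ vertices with edge probabilities at most
$N^{-1+o(1)}$. The bounds of \cite{BBK} for the centered non-backtracking matrix apply,
at bounded average degree, when these probabilities are at most $N^{-c}$.

The long-range percolation graphs $\G=\G_N^{(R)}$ studied by Khorunzhiy \cite{K1} need
not satisfy either condition. Their vertices are the integers $|x|\le n$, $N=2n+1$, and
the edges $\{x,y\}$, $x\ne y$, are present independently with probabilities
$$
p_{xy}={1\over R}\,\phi\left({x-y\over R}\right).
\eqno(1.4)
$$
As in \cite{K1}, $\phi$ is a fixed continuous even function, decreasing on $[0,\infty)$,
with $0<\phi<1$ and $\phi_1=\int\phi(t)dt<\infty$. It is proved there that for real $u$
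the averaged eigenvalue distribution of $\Delta_\G(u)$ converges as $N,R\to\infty$,
$R=o(N)$. The limit depends on $\phi$ only through $\phi_1$ and is the same for all rates
of growth of $R$. This led in \cite{K1} to a conjecture on $N^{-1}\E\log Z_\G$, proposed
as an averaged substitute for (1.3).

In the present paper we ask where the poles of $Z_\G$ nearest to the origin actually lie,
and for which $R$ the property (1.3) itself is true. We consider the regime
$$
N\to\infty,\qquad (\log N)^{1+\gamma}\le R=o(N),
\eqno(1.5)
$$
with an arbitrary fixed $\gamma\in(0,1)$. We show that for $R=N^{o(1)}$ the extreme poles
are produced by rare small subgraphs and that their inverses form a cross. The cross comes
from a pole-free region valid for every simple graph, whose exact order we determine. We
then prove that (1.3) has a sharp threshold in $R$, which depends on $\phi(0)$ as well as
on $\phi_1$. As in \cite{K1}, we deal with the zeta function of the whole graph, that is,
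with the product over its components.

We write w.h.p.\ for ``with probability tending to one''.

\section{Location of the extreme poles}

Let $\L_r$ be the union of the sets $\L(G)$ over all connected graphs of rank at most $r$.
We denote the Hausdorff distance by $d_H$ and put
$$
\eta(\l)=\min\{|{\rm Re}\,\l|,|{\rm Im}\,\l|\},\qquad
\CX(s,t)=[-s,\sqrt2\,s]\ \cup\ i[-t,t].
$$
Our first result is deterministic.

\vskip 0.2cm
{\bf Theorem 2.1.} {\it There are absolute constants $c,C>0$ such that for all $r\ge2$
$$
{c\sqrt r\over(\log r)^{3/2}}\le\sup_{\l\in\L_r}\eta(\l)\le{C\sqrt r\over(\log r)^{3/2}}.
\eqno(2.1)
$$
Moreover, $d_H\big(r^{-1/2}\L_r,\CX(1,1)\big)\to0$ as $r\to\infty$.}

\vskip 0.2cm
To state the result for the random graphs, we introduce
$$
\ell=\log N,\qquad a=\sqrt{\ell\over\log R},\qquad b=\sqrt{\ell\over\log(R\ell)}.
\eqno(2.2)
$$

{\bf Theorem 2.2.} {\it Assume (1.5) and $\log R=o(\log N)$. Then
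$$
a^{-1}\,d_H\big(\L(\G_N^{(R)}),\,\CX(a,b)\big)\to0\quad\hbox{in probability.}
$$}

In particular, $\rho(\G)/a\to\sqrt2$ in probability. The ratio $b/a$ tends to one if
$\log R\gg\log\ell$, while it equals $\sqrt{\kappa/(\kappa+1)}$ if $R=\ell^\kappa$.

The arms of the cross come from complete and complete bipartite graphs. For $k\ge4$,
$$
k-2\in\L(K_k),\qquad -(k-1)\in\L(K_{k,k}),\qquad \pm i\sqrt{k-1}\in\L(K_{2,k}).
\eqno(2.3)
$$
Indeed, (1.2) is solved respectively by a constant, by the vector equal to $\pm1$ on the
two sides, and by the vector equal to $\pm1$ at the two vertices of degree $k$ and to
zero elsewhere. The main work is to show that nothing else appears at this scale.
Subsections 2.1 and 2.2 treat approximate solutions of (1.2) on a graph with few edges.
Subsection 2.3 reduces $\G$ to such graphs.

\subsection{Approximate roots and level sets}

We call $\l\ne0$ an {\it approximate root} of a graph $F$ if there is a unit vector $f$
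such that
$$
\|(A_F-\l I-\l^{-1}B_F)f\|\le4 .
\eqno(2.4)
$$

{\bf Lemma 2.1.} {\it Let $G$ be a connected graph of rank $r$ with all degrees at least
two. If $|\l|\ge1$ and $\|(A_G-\l I-\l^{-1}(B_G-I))f\|\le1$ for a unit vector $f$, then
$\l$ is an approximate root of a subgraph of $G$ with at most $6r$ edges.}

\vskip 0.2cm
{\it Proof.} Let $F$ consist of all vertices of $G$ and of the edges incident to a vertex
of degree at least three. The number of these edges is at most
$3\sum_x(\deg x-2)=6(r-1)$. It remains to note that $\|A_G-A_F\|\le2$ and
$\|B_G-I-B_F\|\le1$. $\Box$

\vskip 0.2cm
In this and the next subsection, $F$ has at most $m$ edges, $m$ exceeds a large absolute
constant, and $\l,f$ satisfy (2.4). Since $\|A_F\|\le\sqrt{2m}$ and $\|B_F\|\le m$, we
have $|\l|\le3\sqrt m$. We write $A=A_F$ and
$$
L=\log m,\qquad\delta=\sqrt m\,L^{-3/2},\qquad T(t)=\sum_{x:\,|f_x|>t}|f_x|^2 .
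$$

Given $0<\beta\le\alpha$, we divide the vertices into three sets,
$$
U_1=\{|f_x|>\alpha\},\qquad U_2=\{\beta<|f_x|\le\alpha\},\qquad U_3=\{|f_x|\le\beta\}.
$$
We shall choose the levels so that only the edges inside $U_2$ and those between $U_1$ and
$U_3$ matter. The former are responsible for real $\l$, the latter for real $\l^2$. The
sorting of edges by the size of $|f_xf_y|$ goes back to Kahn and Szemer\'edi \cite{FKS}.
The other edges are controlled by $\CE=\CE_1+\CE_2$, where
$$
\CE_1=\sum_{|f_x|>\alpha,\ |f_y|>\beta}A_{xy}|f_xf_y|,\qquad
\CE_2=\sum_{|f_x|\le\alpha,\ |f_y|\le\beta}A_{xy}|f_xf_y| .
$$
Put $\nu_i=\sum_{x\in U_i}|f_x|^2$, $q_i=\sum_{x\in U_i}|f_x|^2\deg x$ and
$$
z=\sum_{x\in U_1,\,y\in U_3}A_{xy}\bar f_xf_y,\qquad
z_0=\sum_{x,y\in U_2}A_{xy}\bar f_xf_y\in{\mathbb R}.
$$
Taking scalar products of the vector in (2.4) with the restrictions of $f$ to the three
sets, we get
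$$
\Big|\l\nu_1+{q_1\over\l}-z\Big|,\quad
\Big|\l\nu_2+{q_2\over\l}-z_0\Big|,\quad
\Big|\l\nu_3+{q_3\over\l}-\bar z\Big|\ \le\ \CE+4 .
\eqno(2.5)
$$

{\bf Lemma 2.2.} {\it Let $0<\beta'<\beta''\le\sqrt\theta$ and
$\tau=\log(\beta''/\beta')$. There is $\beta\in[\beta',\beta'']$ such that, with
$\alpha=\theta/\beta$,}
$$
\CE\le{4m\theta\over\tau}+{16\,T(\beta')\,T(\theta/\beta'')\over\theta\tau^2}.
\eqno(2.6)
$$

{\it Proof.} Choose $\log\beta$ uniformly at random in $[\log\beta',\log\beta'']$. A pair
$(x,y)$ enters $\CE_2$ only if $|f_y|\le\beta\le\theta/|f_x|$. The probability of this is
at most $\tau^{-1}\log_+(\theta/|f_xf_y|)$. Since $t\log_+(\theta/t)\le\theta/e$, the mean
of $\CE_2$ is at most $m\theta/\tau$.

Next, $\CE_1\le g(\alpha)g(\beta)/\theta$, where $g(t)=t\sum_{|f_x|>t}|f_x|$. We have
$\int_s^\infty g(t)\,dt/t\le T(s)$, so the means of $g(\beta)$ and $g(\alpha)$ are at most
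$T(\beta')/\tau$ and $T(\theta/\beta'')/\tau$. By Markov's inequality, with probability at
least $1/4$ none of $\CE_2$, $g(\alpha)$, $g(\beta)$ exceeds four times its mean. $\Box$

\vskip 0.2cm
The choice $\beta'=m^{-7/20}$, $\beta''=m^{-3/10}$, $\theta=(mL)^{-1/2}$ gives levels with
$$
\beta\ge m^{-7/20},\qquad m^{-1/4}\le\alpha\le m^{-1/8},\qquad
\CE':=\CE+m^{1/3}\le C_0\delta,
\eqno(2.7)
$$
where $C_0\ge1$ is an absolute constant.

\vskip 0.2cm
{\bf Lemma 2.3.} {\it Every approximate root of $F$ satisfies $\eta(\l)\le C\delta$ with
an absolute constant $C$.}

\vskip 0.2cm
{\it Proof.} We may assume that $\eta=\eta(\l)\ge12C_0\delta$. Consider any levels with
$\alpha\le m^{-1/8}$. Then $q_2+q_3\le2m^{3/4}$, and so $4+(q_2+q_3)/|\l|\le m^{1/3}$.
The second inequality of (2.5) gives $|{\rm Im}\,\l|\,\nu_2\le\CE'$. The first and the
third give
$$
\big|\l^2\nu_1+q_1-|\l|^2\nu_3\big|\le2|\l|\CE' .
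$$
Here we take the imaginary part and use $|{\rm Im}\,\l^2|\ge\sqrt2\,\eta|\l|$. Since
$\nu_1+\nu_2=T(\beta)$, the two estimates imply
$$
\eta\,T(\beta)\le3\CE' .
\eqno(2.8)
$$

Let us apply this first to the levels (2.7). We get $\nu_3\ge3/4$, and hence
$|z|\ge|\l|\nu_3-\CE'\ge\delta/2$. By the Cauchy-Schwarz inequality, $|z|^2\le m\nu_1$.
Therefore
$$
S:=T(m^{-1/4})\ge\nu_1\ge{1\over4L^3}.
\eqno(2.9)
$$

Now we choose new levels for which $\CE$ is small relative to $T(\beta)$. Put
$$
\beta_0=m^{-3/10},\qquad\beta_{j+1}=e^{-\tau_j}\beta_j,\qquad\tau_j=2^{-j}L/40,
$$
so that $\beta_j\ge m^{-7/20}$ for all $j$. Let $j\ge0$ be the first index such that
$T(\beta_{j+1})\le8^{j+1}S$. Then $8^jS\le T(\beta_j)\le1$. We use Lemma 2.2 on
$[\beta_{j+1},\beta_j]$ with $\theta=4^jS(mL)^{-1/2}$. By (2.9), $\theta=m^{-1/2+o(1)}$,
so $m^{-1/4}\le\theta/\beta\le m^{-1/8}$ on this whole interval. In particular,
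$T(\theta/\beta_j)\le S$. Both terms of (2.6) are thus bounded by an absolute constant
times $8^jS\delta$, while $T(\beta)\ge8^jS$. It follows from (2.8) and (2.9) that
$\eta\le C\delta+12L^3m^{1/3}$, and the last term is less than $\delta$. $\Box$

\subsection{Vertices of large degree}

To find the lengths of the arms, we separate a few vertices of large degree. Let
$d_1\ge d_2\ge\dots$ be the degrees of $F$, with isolated vertices added if necessary,
and let $J=\lceil L\rceil$. Since $\sum d_i\le2m$ and $\sum_{j\le J}1/j\ge\log J$, there is
$1\le j\le J$ such that
$$
j\,d_{j+1}\le{2m\over\log J}.
\eqno(2.10)
$$
Let $X$ consist of the first $j$ vertices and $Y$ of all others. We denote by $A_X$, $A_Y$
and $M$ the blocks $X\times X$, $Y\times Y$ and $X\times Y$ of $A$. We write
$MM^T=B'+W$, where $B'$ is diagonal and $W$ has zero diagonal.

\vskip 0.2cm
{\bf Lemma 2.4.} {\it Consider any sequence of $F,\l,f$ with $m\to\infty$. If
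$|\l|/\sqrt m$ is bounded away from zero, then
$$
\|(W-\l^2I)f_X\|=o(m),\qquad\|(A_Y-\l I)f_Y\|\le\sqrt m\,\|f_X\|+o(\sqrt m).
\eqno(2.11)
$$
In all cases, if $\Sp W\subset[-t^2,s^2]$ and $\Sp A_Y\subset[-s,\sqrt2s]$, where
$s,t\ge0$ may depend on $m$, then the distance from $\l$ to $\CX(s,t)$ is $o(\sqrt m)$.}

\vskip 0.2cm
{\it Proof.} We have $\|A_X\|\le J$, the degrees in $X$ differ from the entries of $B'$ by
at most $J$, and the degrees in $Y$ are $o(m)$. So (2.4) gives, in norm,
$$
Mf_Y=(\l I+\l^{-1}B')f_X+o(\sqrt m),\qquad M^Tf_X+A_Yf_Y=\l f_Y+o(\sqrt m).
$$
Since $\|M\|\le\sqrt m$, the second estimate of (2.11) follows. The entries of the column
$y$ of $MA_Y$ do not exceed $\deg y$. Hence $\|MA_Y\|^2\le2m\,jd_{j+1}=o(m^2)$.
Multiplying the second equation by $M$ and substituting the first one, we obtain the first
estimate of (2.11).

For the last statement we pass to subsequences. If $\l=o(\sqrt m)$, there is nothing to
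prove. Otherwise, if $\|f_X\|\to0$, then $\l$ is within $o(\sqrt m)$ of $\Sp A_Y$. If
$\|f_X\|$ is bounded away from zero, then $\l^2$ is within $o(m)$ of $\Sp W$. $\Box$

\vskip 0.2cm
The two spectra are estimated as follows. If a graph has degrees at most $d$ and components
of rank at most $r$, then its adjacency spectrum lies in
$$
\big[-\sqrt r-2\sqrt d,\ \sqrt{2r}+2\sqrt d\,\big].
\eqno(2.12)
$$
Indeed, a spanning tree of a component has norm at most $2\sqrt d$. The graph of the
remaining edges satisfies $\l_{\max}^2+\l_{\min}^2\le2r$ and $|\l_{\min}|\le\l_{\max}$.

Next, let $F_X$ be the bipartite subgraph of $F$ between $X$ and those vertices of $Y$
that have at least two neighbors in $X$. The matrix $W$ splits into blocks according to
the components of $F_X$. Consider a component of rank $r'$ with $k'$ vertices in $Y$.
Its block is a sum of $k'$ adjacency matrices of complete graphs, each bounded below by
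$-I$. Both $k'$ and the row sums of the block are at most
$\sum_y(\deg_{F_X}y-1)\le r'+J$, where the sum runs over these $k'$ vertices. Thus the
spectrum of the block lies in
$$
[-k',\,r'+J],\qquad\hbox{and}\qquad k'\le r'+J .
\eqno(2.13)
$$

{\it Proof of Theorem 2.1.} The removal of a leaf changes neither $Z_G$ nor the rank. By
(1.2) and Lemma 2.1, any $\l\in\L(G)$ with $|\l|>1$ is therefore an approximate root of a
subgraph of $G$ with at most $6r$ edges. Lemma 2.3 gives the upper bound in (2.1). The
lower bound is proved in Section 4.

By (2.10), (2.12) and (2.13), Lemma 2.4 applies with $m=6r$ and $s=t=(1+o(1))\sqrt r$.
So $r^{-1/2}\L_r$ lies in a vanishing neighborhood of $\CX(1,1)$. The graphs of (2.3) have
ranks ${k-1\choose2}$, $(k-1)^2$ and $k-1$, and their inverse poles approximate every point
of this cross. $\Box$

\subsection{Reduction to small subgraphs}

Let us return to $\G$. By the monotonicity of $\phi$, we have
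$\sum_{y\ne x}p_{xy}\le\phi_1$, and also $p_{xy}\le1/R$. Summing along a spanning tree, we
see that the mean number of embeddings into $\G$ of a given connected graph with $v$
vertices and rank $r$ is at most
$$
N\phi_1^{v-1}R^{-r}.
\eqno(2.14)
$$
Put $D=e\max\{1,\phi_1\}$. By Cayley's formula and the bound $v^{v-2}/v!\le e^v$, the mean
number of all connected subgraphs with $v$ vertices and rank $r$ is at most
$$
ND^v\left({ev^2\over2rR}\right)^r,
\eqno(2.15)
$$
where the last factor is omitted for $r=0$.

\vskip 0.2cm
{\bf Lemma 2.5.} {\it Assume (1.5). There is $C_1=C_1(\gamma,\phi)$ such that w.h.p.\ every
$\l\in\L(\G)$ with $|\l|\ge C_1$ is an approximate root of a subgraph of $\G$ with at most
$m=\lceil C_1a^2\rceil$ edges. In particular, w.h.p.\ $\rho(\G)\le C_2a$ with
$C_2=C_2(\gamma,\phi)$.}

\vskip 0.2cm
{\it Proof.} We combine a closure construction in the spirit of \cite{SS} with the count of
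walks in graphs without tangles, as used in \cite{BLM}.

{\it Two typical properties.} Let $r_0=\lceil\kappa a^2\rceil$, $\kappa\ge1$. For
$v\le3\ell$ and large $N$, condition (1.5) gives
$ev^2/(2r_0R)\le13\ell\log R/R\le R^{-\gamma/3}$. The sum of (2.15) with $r=r_0$ over
these $v$ is at most $3\ell e^{\ell}D^{3\ell}e^{-\kappa\gamma\ell/3}$. We fix $\kappa$ so
that this tends to zero. Then w.h.p.

\vskip 0.1cm
(A) every connected subgraph with at most $3\ell$ vertices has rank less than $r_0$.
\vskip 0.1cm

Let $s_j$ be the number of vertices at graph distance $j$ from a given one. Exploring the
spheres successively, we get $\E e^{ts_{j+1}}\le\E e^{\phi_1(e^t-1)s_j}\le\E e^{Dts_j}$
for $0\le t\le1$. Hence $\E\exp(D^{-j}s_j)\le e$, and by the union bound w.h.p.

\vskip 0.1cm
(B) for all $j$, every sphere of radius $j$ has at most $3\ell D^j$ vertices.
\vskip 0.1cm

The rest of the proof uses only (A) and (B).

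{\it The dense part of $\G$.} Put $h=\lfloor\ell/r_0\rfloor$, which is of order $\log R$,
and $\Phi(G)=h(|E|-|V|)-|V|$ for $G=(V,E)$. By (A), a connected subgraph with $\Phi\ge0$
and at most $3\ell$ vertices has in fact at most $hr_0\le\ell$ vertices. Let $G_0$ be a
maximal subgraph of $\G$, possibly empty, such that all its degrees are at least two and
each of its components has $\Phi\ge0$ and at most $\ell$ vertices. Denote its vertex set
by $V_0$. Let $\G'$ be obtained from $\G$ by deleting the edges of $G_0$.

We claim that $\G'$ has no non-backtracking walk of length $1\le j\le h$ with both ends
in $V_0$. A shortest such walk has its $v'<h$ distinct inner vertices outside $V_0$. Each
of them is incident to at least two edges of the walk, so the walk has at least $v'+1$
distinct edges. Adding it to $G_0$, we get a component formed of the walk and at most two
old components. It has $\Phi\ge0$ and at most $3\ell$ vertices, hence at most $\ell$
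vertices. This contradicts the maximality of $G_0$.

Also, every ball of radius $h'=\lfloor h/5\rfloor$ in $\G'$ has rank at most one.
Otherwise we take two of its edges outside a breadth-first spanning tree, join their ends
to the center along the tree, and remove the leaves repeatedly. The resulting graph has
rank two and at most $h$ vertices, so that $\Phi\ge0$. By the previous claim, it has at
most one vertex in $V_0$. Adding it to $G_0$ contradicts the maximality as before.

In a connected graph of rank at most one, two vertices are joined by at most two
non-backtracking walks of any given length. By (B), the number of such walks of a given
length $j\le h'$ from a vertex of $\G'$ is at most $6\ell(h'+1)D^{h'}=e^{O(h')}$; here we
use $\log\ell\le\log R=O(h')$. Cutting longer walks into pieces, we find a constant
$D_1\ge1$ such that this number is at most $D_1^j$ for all $j\ge h'$.

{\it Elimination of $\G'$.} Let $u=1/\l$ be a pole with $|u|\le1/(8D_1^2)$, and let
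$\Delta_\G(u)f=0$, $f\ne0$. Let $A^{(j)}$ count the non-backtracking walks of length $j$
in $\G'$, with $A^{(0)}=I$. The series ${\cal G}=\sum_{j\ge0}u^jA^{(j)}$ converges. The
usual three-term recurrence for $A^{(j)}$ (see \cite{ST}) means that
${\cal G}\Delta_{\G'}(u)=(1-u^2)I$. We have $\Delta_\G(u)=\Delta_{\G'}(u)+H$, where
$H=u^2B_{G_0}-uA_{G_0}$ is supported on $V_0\times V_0$. Therefore
$$
(1-u^2)f=-{\cal G}Hf ,
$$
and the restriction $f_0$ of $f$ to $V_0$ is non-zero. By the claim above, the block
$V_0\times V_0$ of $\cal G$ equals $I+Q$, where $Q$ is symmetric with absolute row sums at
most $\sum_{j>h}(D_1|u|)^j\le|u|/4$. It follows that
$$
\|\Delta_{G_0}(u)f_0\|=\big\|(1-u^2)\big(I-(I+Q)^{-1}\big)f_0\big\|\le|u|\,\|f_0\| .
$$
After division by $|u|$, this shows that some component of $G_0$ satisfies the hypothesis
of Lemma 2.1. Its rank is less than $r_0$ by (A), which proves the first statement. The
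second one follows from $|\l|\le3\sqrt m$ and $a\ge1$. $\Box$

\subsection{Proof of Theorem 2.2}

Now $a\to\infty$, and $m$ is the number given by Lemma 2.5. Note that
$m=O(\ell/\log\ell)$, so that $m\log L=o(\ell)$. Also $J=o(a^2)$.

\vskip 0.2cm
{\bf Lemma 2.6.} {\it Under the conditions of Theorem 2.2, for any $\vep>0$ the following
holds w.h.p.\ for all subgraphs $F\subset\G$ with at most $m$ edges.

(i) If the degrees of $F$ are at most $2m/\log J$, then
$\Sp A_F\subset(1+\vep)[-a,\sqrt2a]$.

(ii) The matrix $W$ of $F$ satisfies $\Sp W\subset(1+\vep)^2[-b^2,a^2]$.}

\vskip 0.2cm
{\it Proof.} We call a graph with at most $m$ edges {\it thin} if its vertices can be
numbered $1,2,\dots$ so that $ij\le mL^2$ for each edge $\{i,j\}$. Components of a thin
graph are thin. There are at most $2mL^3$ admissible pairs $\{i,j\}$, and thus at most
$(2eL^3)^m=e^{o(\ell)}$ connected thin graphs. By (2.14) and the equality $R^{a^2}=N$,
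w.h.p.\ every connected thin subgraph of $\G$ has rank at most $(1+\vep)a^2$.

To prove (i), take a real unit vector $g$ and number the vertices so that $|g_i|$
decreases. Then $|g_i|\le i^{-1/2}$, and the edges with $ij>mL^2$ contribute at most
$2\sqrt m/L=o(a)$ to $(g,A_Fg)$ in absolute value. The other edges form a thin graph with
degrees $o(a^2)$, to which we apply (2.12).

The graph $F_X$ is thin, as one sees by numbering the vertices of $X$ first. So (2.13)
gives the upper bound in (ii). For the lower bound, it suffices to exclude connected
bipartite subgraphs with at most $m$ edges, with $j\le J$ vertices on one side, and with
$k\in[(1+\vep)b^2,m]$ vertices of degree at least two on the other. For given $j$ and $k$
there are at most $(eJ)^m=e^{o(\ell)}$ such labeled graphs, each of rank at least $k-J$.
Every subgraph of this kind has at least $k!$ labelings. By (2.14), the probability that
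one exists is at most
$$
e^{o(\ell)}N\max_k{R^{J-k}\over k!}\le
\exp\left\{\ell+o(\ell)-(1+\vep)b^2\log{Rb^2\over e}\right\}=e^{-(\vep+o(1))\ell}.
\qquad\Box
$$

Lemmas 2.4, 2.5 and 2.6 show that w.h.p.\ $\L(\G)$ lies within distance $o(a)$ of
$(1+\vep)\CX(a,b)$, for every $\vep>0$. It remains to fill the cross.

\vskip 0.2cm
{\bf Lemma 2.7.} {\it Let $\xi(F)$ be the number of components of $\G$ isomorphic to a
connected graph $F$ with $v$ vertices. Then ${\rm Var}\,\xi(F)\le(1+\phi_1v)\,\E\xi(F)$.}

\vskip 0.2cm
{\it Proof.} Let $F_i$ be the copies of $F$ in the complete graph on $\{-n,\dots,n\}$, and
let $I_i$ indicate that $F_i$ is a component of $\G$. Different copies with a common vertex
exclude each other. For disjoint copies, $\E I_i\,\E I_j=\E(I_iI_j)\prod(1-p_{xy})$, where
$x\in F_i$, $y\in F_j$. Thus their covariance is at most $\E(I_iI_j)\sum p_{xy}$. Each $y$
lies in only one component, so the sum of these bounds over $j$ is at most
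$\phi_1v\,\E I_i$. $\Box$

\vskip 0.2cm
For $R\ge2$, a given copy of $F$ is a component with probability at least
$e^{-2\phi_1v}\prod p_{xy}$, the product being over its edges. Placing $F=(V,E)$ on
$v\le N/2$ consecutive sites, we get
$$
\E\xi(F)\ge{N\over2}\,e^{-2\phi_1v}\left({\phi(v/R)\over R}\right)^{|E|}.
\eqno(2.16)
$$
For $K_{2,k}$ with $k\le\ell$, we put the two vertices of degree $k$ at $x$ and $x+1$, and
choose the others in $[x+2,x+R]$ in at least $(R/2k)^k$ ways. This gives
$$
\E\xi(K_{2,k})\ge{N\over2}\,e^{-2\phi_1(k+2)}\left({\phi(1)^2\over2kR}\right)^k .
$$
Fix $0<t<1$ and take the three graphs of (2.3) with $k=\lfloor\sqrt2\,ta\rfloor$,
$\lfloor ta\rfloor$ and $\lfloor t^2b^2\rfloor$, respectively. In each case
$\E\xi\ge N^{1-t^2-o(1)}$. By Lemma 2.7 and Chebyshev's inequality, w.h.p.\ all three occur
as components of $\G$. Then $\L(\G)$ has points within $o(a)$ of $\sqrt2\,ta$, $-ta$ and
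$\pm itb$. Letting $t$ run over an arbitrarily fine finite net, we obtain Theorem 2.2.
$\Box$

\section{Weak graph theory Riemann Hypothesis}

The property (1.3) is decided by a competition between complete subgraphs and vertices of
large degree. A competition of this kind is known from the large deviations of the largest
eigenvalue of sparse random matrices (see \cite{GHN}). Here it takes place in the typical
graph. We put
$$
R_*=\phi(0)\left({\log N\over e\,\phi_1\log\log N}\right)^2 .
\eqno(3.1)
$$

{\bf Theorem 3.1.} {\it Assume (1.5).

(i) If $\limsup R/R_*<1$, then w.h.p.\ $\G_N^{(R)}$ violates (1.3).

(ii) If $\liminf R/R_*>1$, then w.h.p.\ $\rho(\G_N^{(R)})<\sqrt{d_{\max}-1}$. Thus the
whole disk $|u|\le(d_{\max}-1)^{-1/2}$ is free of poles, and (1.3) holds with an empty
annulus.}

\vskip 0.2cm
A constant factor in $R$ changes $a$ only by a relative amount of order $1/\log\ell$, so
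Theorem 2.2 is not precise enough here. The relative error $L^{-3/2}$ of (2.7) is small
enough.

\subsection{Radius of convergence}

Let $p=\phi(0)/R$ and $\omega(t)=\big(2\ell/(\log(1/p)+t)\big)^{1/2}$.

\vskip 0.2cm
{\bf Lemma 3.1.} {\it Let $\ell^{1+\gamma}\le R\le\ell^\kappa$ with fixed $\kappa$. Then
$$
{2\ell\over\rho(\G)^2}-\log{R\over\phi(0)}\to0\quad\hbox{in probability.}
\eqno(3.2)
$$
For any $\vep>0$, w.h.p.\ $\G$ has components $K_k$ and $K_{k-1}$ with
$k=\lfloor\omega(\vep)\rfloor$.}

\vskip 0.2cm
{\it Proof.} Since $k/R\to0$, inequality (2.16) gives for both complete graphs
$$
\log\E\xi\ge\ell-{k^2\over2}\big(\log(1/p)+o(1)\big)\ge{k^2\over2}\,(\vep-o(1)).
$$
Lemma 2.7 yields the last statement. In particular, w.h.p.\
$\rho=\rho(\G)\ge\omega(\vep)-3$.

For the upper bound, we first compare $\rho$ with the norm of a graph with few vertices.
The symbols $o(\cdot)$ are understood in probability. By Theorem 2.2,
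$\rho=(\sqrt2+o(1))a$. By Lemma 2.5, $\rho$ is an approximate root of some $F\subset\G$
with at most $m$ edges; let $f$ be its vector. Relation (2.11) and Lemma 2.6 (ii) show that
$\|f_X\|=o(1)$.

Choose the levels (2.7). The terms of $z$ that involve a vertex of $X$ contribute at most
$2\sqrt m\,\|f_X\|=o(a)$. The other terms correspond to a bipartite graph with degrees at
most $2m/\log J$. Its spectrum is symmetric, so its norm is at most $(1+o(1))a$ by
Lemma 2.6 (i). Since $q_1,q_3\ge0$, we deduce from (2.5) that
$$
\rho\,(\nu_1+\nu_3)\le2|z|+o(a)\le a\,(\nu_1+\nu_3)+o(a).
$$
Hence $\nu_2=1-o(1)$, and the second inequality of (2.5) gives
$$
\rho\le\|A_{F[U_2]}\|+O(\delta),\qquad|U_2|\le s:=\lfloor m^{7/10}\rfloor ,
\eqno(3.3)
$$
where $F[U_2]$ is the induced subgraph.

Let us bound the norms of all subgraphs of $\G$ with at most $s$ vertices. We use the
Kearns-Saul inequality \cite{BK,KS}: a Bernoulli variable $\zeta$ with mean $p<1/2$
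satisfies
$$
\E e^{t(\zeta-p)}\le\exp\left\{{(1-2p)\,t^2\over4\log((1-p)/p)}\right\},
\qquad t\in{\mathbb R}.
$$
Let $\hat A$ be the adjacency matrix of the Erd\H os-R\'enyi graph with $s$ vertices and
edge probability $p$. For a real unit vector $g$ we have $\sum_{x<y}(2g_xg_y)^2\le2$, and
therefore
$$
{\bf P}\big(|(g,(\hat A-\E\hat A)g)|\ge\omega\big)\le
2\exp\left\{-{\omega^2\over2}\log{1-p\over p}\right\}.
$$
The unit sphere has a $1/a$-net of at most $(3a)^s$ points, and $\|\E\hat A\|\le sp\le1$.
With $\omega=\omega(-\vep)$, we obtain
$$
{\bf P}\left(\|\hat A\|>{\omega\over1-2/a}+1\right)\le
{2(3a)^s\over N}\,e^{-(\vep-o(1))\omega^2/2}.
\eqno(3.4)
$$
A connected subgraph with at most $s$ vertices has a spanning tree, whose norm is at most
$\sqrt{2s}$. Given that a particular tree is present in $\G$, the norm of the graph of the
other edges between its vertices is stochastically dominated by $\|\hat A\|$. By (2.15),
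the mean number of these trees is at most $sND^s$. Its product with (3.4) tends to zero,
because $s\log a=o(a^2)$. Thus (3.3) implies that w.h.p.
$$
\rho\le\omega(-\vep)\big(1+O(L^{-3/2})\big).
$$
Since $\log(1/p)=O(L)$ and $\vep$ is arbitrary, the two bounds on $\rho$ give (3.2). $\Box$

\subsection{Maximal degree and proof of Theorem 3.1}

The maximal degree behaves as in the Erd\H os-R\'enyi graph. We include the short argument.

\vskip 0.2cm
{\bf Lemma 3.2.} {\it Let $\chi=\log\big(\ell/(e\phi_1\log\ell)\big)$. Under (1.5),
$\ell/d_{\max}-\chi\to0$ in probability.}

\vskip 0.2cm
{\it Proof.} Fix $t\ne0$ and let $k=\lceil\ell/(\chi+t)\rceil$. Then $k\sim\ell/\log\ell$,
and Stirling's formula gives $N\phi_1^k/k!=e^{(t+o(1))k}$. This number bounds
${\bf P}(d_{\max}\ge k)$ and tends to zero if $t<0$.

Let $t>0$ and choose an integer $q$ with $t+\log(1-1/q)>0$. For the sites
$x\in q{\mathbb Z}$, $|x|\le n/2$, the numbers of neighbors outside $q{\mathbb Z}$ are
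independent. Their means $\sigma_x$ tend to $\phi_1(1-1/q)$ uniformly in $x$. Each of these
numbers equals $k$ with probability at least $e^{-2\phi_1}(\sigma_x-k/R)^k/k!$. Since
$k/R\to0$, the sum of these probabilities tends to infinity. So w.h.p.\ $d_{\max}\ge k$.
$\Box$

\vskip 0.2cm
{\it Proof of Theorem 3.1.} By Lemma 3.2 and (3.1),
$$
{2\ell\over d_{\max}-1}-\log{R_*\over\phi(0)}\to0\quad\hbox{in probability.}
\eqno(3.5)
$$
In case (i), choose $\vep>0$ such that $\log(R/R_*)\le-2\vep$ for large $N$, and take $k$
from Lemma 3.1. Then $2\ell/(k-3)^2=\log(R/\phi(0))+\vep+o(1)$, and (3.5) shows that w.h.p.
$$
\sqrt{d_{\max}-1}<k-3<k-2\le\rho(\G).
$$
The pole $1/(k-3)$ of the component $K_{k-1}$ lies in the annulus (1.3).

In case (ii), fix $\kappa\ge2C_2^2$ and split the sequence into two parts. If
$R>\ell^\kappa$, then Lemmas 2.5 and 3.2 give w.h.p.\
$\rho(\G)^2\le\ell/(2\log\ell)<d_{\max}-1$. If $R\le\ell^\kappa$, the inequality
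$\rho(\G)^2<d_{\max}-1$ follows from (3.2) and (3.5). $\Box$

\vskip 0.2cm
The stronger form of the Riemann Hypothesis \cite{HST} forbids poles with
$\rho^{-1}<|u|<\rho^{-1/2}$. By Theorem 2.2, it fails w.h.p.\ in the whole range
$(\log N)^{1+\gamma}\le R\le N^{o(1)}$. Our statements concern individual poles, and they
neither prove nor contradict the averaged conjecture of \cite{K1}.

\section{Appendix: Proof of the lower bound in (2.1)}

The graph $K_{2,k}$ has large imaginary inverse poles and a complete graph has a large real
one. We couple these two mechanisms by a chain of bipartite graphs of logarithmic length.

Let $k$ be large and $w=k4^k$. Take disjoint sets $X_0,\dots,X_k$ and $Y_0,\dots,Y_{k-1}$
with $|X_j|=k4^j$ and $|Y_j|=k4^{2k-j}$. For each $j<k$, join $X_j$ completely to $Y_j$.
Also divide $Y_j$ and $X_{j+1}$ into two equal halves, and join the corresponding halves
completely. Finally, put a complete graph on $X_k$, which has $w$ vertices. The resulting
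graph $G_k$ is connected and has $3kw^2+{w\choose2}\le4kw^2$ edges. The degrees are $w^2/k$
on $X_0$, $3w^2/(k4^j)$ on $X_j$ for $0<j<k$, $3w-1$ on $X_k$, and at most $w$ on $Y_j$.

We look for a solution of (1.2) with $\l=w\zeta/k$, $|\zeta-2i|\le1$, that equals
$(-1)^jx_j|X_j|^{-1/2}$ on $X_j$ and $(-1)^jy_j|Y_j|^{-1/2}$ on $Y_j$. With $x_0=1$ and
$y_{-1}=0$, equation (1.2) becomes the recurrence
$$
y_j-y_{j-1}=\left({\zeta\over k}+{c_j\over\zeta}+O(4^{-k})\right)x_j,\qquad
x_{j+1}-x_j=-\left({\zeta\over k}+O(4^{-k})\right)y_j,
\eqno(4.1)
$$
together with the final condition $y_k=(1-1/w)x_k$. Here $c_0=1$, $c_j=3\cdot4^{-j}$ for
$j\ge1$, and the first relation with $j=k$ serves as the definition of $y_k$. All
coefficients are holomorphic in $\zeta$, and the error terms are uniform.

Since $\sum_{j\ge0}c_j=2$, after $\lfloor\sqrt k\rfloor$ steps we have
$(x_j,y_j)=(1,2/\zeta)+O(k^{-1/2})$. Up to perturbations of total size $o(1)$, the remaining
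steps form an Euler scheme with step $1/k$ for the system $x'=-\zeta y$, $y'=\zeta x$, over
a time interval of length $1-o(1)$. Hence, uniformly in the disk,
$$
x_k\to\cos\zeta-{2\over\zeta}\sin\zeta,\qquad y_k\to\sin\zeta+{2\over\zeta}\cos\zeta .
$$
The function $\zeta\big((1-1/w)x_k-y_k\big)$ therefore converges to
$$
(\zeta-2)\cos\zeta-(\zeta+2)\sin\zeta=
{1-i\over2}\,e^{-i\zeta}\left[\zeta-2i+i(\zeta+2i)e^{2i\zeta}\right].
\eqno(4.2)
$$
On the circle $|\zeta-2i|=1$ we have $|(\zeta+2i)e^{2i\zeta}|\le5e^{-2}<1$. By Rouch\'e's
theorem, (4.2) has a zero $\zeta_0$ inside this circle. Clearly $\zeta_0$ is not real. It
is not purely imaginary either, because at $\zeta=it$, $t>0$, the bracket in (4.2) has real
part $-(t+2)e^{-2t}\ne0$. By Hurwitz's theorem, $\L(G_k)$ contains a point
$(\zeta_0+o(1))\,w/k$, and $\eta(\zeta_0)>0$.

Given a large $r$, take the largest $k$ with $4kw^2\le r$. Then $G_k$ has rank at most $r$,
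the number $kw^2$ is of order $r$, and $k$ is of order $\log r$. So $w/k$ is of order
$\sqrt r/(\log r)^{3/2}$, as required. For bounded $r$ it suffices to take the triangle,
which has the inverse pole $e^{2\pi i/3}$. $\Box$

\end{document}
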